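# Recording threshold and staircase transitions for data-driven functional observers in sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional observer can be learned from data when some nodes, in addition to the permanent sensors, are recorded in an offline experiment. Simulations suggest that this works only once enough of the network is recorded. Here we determine how many targets a partial record can serve in directed Erdős–Rényi networks with scalar, individually stable nodes, generic edge weights and sufficiently rich noise-free data. Let a fraction $\sigma$ of the nodes carry sensors and a further fraction $\rho$ be recorded. For all but countably many $\rho$, the proportion of recorded nodes that admit an asymptotically exact observer built from the record converges to a limit $\theta(\rho)$, which we express by a variational formula. For $\sigma<1/2$ and large mean degree, $\theta$ rises from nearly zero to nearly one at $\rho_c=1-2\sigma$, where hidden nodes and sensors are equally numerous. Optimized placement does not lower this threshold. Below an explicit critical mean degree, $\theta$ is analytic at $\rho_c$. Above it, $\theta$ is continuous but singular there and, outside a possibly empty discrete set of mean degrees, has infinitely many jumps accumulating at $\rho_c$.

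---

Monitoring a large network often requires only a few of its state variables. Functional observers estimate such targets without reconstructing the whole state [1–3]. Zhang et al. [4] showed how to obtain them directly from historical trajectories. In their extended-state design, additional nodes are recorded offline, and linear combinations of these nodes are appended to the target until a stable recursion closes. Online, the recursion needs only the inputs and the permanent sensors. In their simulations, the design failed until roughly half of the states were recorded and then improved quickly. This raises a quantitative question: how much of a network must be recorded, and what happens at the threshold?

Subsequent work treats data-driven descriptor and deadbeat observers [5,6] and minimum observer order [7], but to our knowledge not this question. Unrecorded nodes act as unknown inputs. For a given system with unknown inputs, there are algebraic existence tests [8,9] and graph characterizations of related generic properties [10,11]. Invertibility of random networks has been explored by simulation [12]. Exact large-network limits are available for maximum matchings and matrix ranks, and hence for structural controllability [13–16]. These are static quantities. An observer must also be causal and stable, so its existence depends on the entire past of the network.

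In this paper, we solve the problem for sparse directed random networks. We derive the limiting proportion of targets that can be served, locate the recording threshold, and find the mean degree at which the threshold becomes a singularity. Beyond that degree, apart from at most a discrete set of degrees, the transition consists of infinitely many jumps. Infinitely many transitions are known for cores of random graphs with specially constructed heavy-tailed degrees [17]. Here they occur with Poisson degrees.

## Modeling framework

We consider the network system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=x_S(t),\qquad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R^m. \tag{1}$$
The nodes are divided into *sensor* nodes $S$, *recorded* nodes $R$, which are measured offline only, and *hidden* nodes $H$, which are never measured. Subscripts denote the corresponding blocks of $x$ and $A$.

Let $U,Y,W,X$ collect historical samples of $u,y,x_R,x$ from one or several runs. The subscripts $p$ and $f$ denote past samples and their one-step successors. The data are noise-free, and we assume that $[U_p^\top\ X_p^\top]^\top$ has rank $m+n$. The matrix $X$ itself is not available.

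A target $v\in R$ is **learnable** if there is a matrix $L$ with first row $e_v^\top$ such that
$$LW_f=\Sigma_uU_p+\Sigma_yY_p+GY_f+NLW_p \tag{2}$$
for some $\Sigma_u,\Sigma_y,G$ and some Schur stable $N$. This is the existence condition for the extended-state design of ref. [4], with no bound on the observer order. Running (2) online estimates $Lx_R(t)$, and hence $x_v(t)$, with vanishing error. Observers for several learnable targets can be stacked into one.

In the random model, each edge $j\to i$, $j\ne i$, is present independently with probability $c/n$, where $c>0$ is fixed. The diagonal entries $a_{ii}\in(-1,1)$ are arbitrary. Given the graph and the diagonal, the edge weights $a_{ij}$ have any joint density. The sets $S,R,H$ are chosen independently of the graph, and their proportions tend to $\sigma,\rho,\eta>0$, with $\sigma+\rho+\eta=1$. We fix $c$ and $\sigma$ and vary $\rho$.

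## Results

**Hidden nodes as unknown inputs.** A *silent trajectory* is a finite or infinite solution of
$$\xi(t+1)=A_{RR}\xi(t)+A_{RH}h(t),\qquad 0=A_{SR}\xi(t)+A_{SH}h(t), \tag{3}$$
with no other constraint on $h$. It *starts from rest* if $\xi(0)=0$. The following criterion adapts the theory of unknown-input observers [8,9] to condition (2).

**Proposition 1.** *A target $v$ is learnable if and only if*

*(i) $\xi_v$ vanishes along every finite silent trajectory starting from rest, and*

*(ii) $\xi_v(t)\to0$ along every infinite silent trajectory.*

**Limiting proportion of learnable targets.** Put $\chi(b)=1-e^{-cb}$ and $\omega(b)=\sigma+\rho\chi(b)$. For $b,b'\ge0$, define
$$g(b,b')=b'\ln\frac{e\,\omega(b)}{b'}-(1-\sigma)\chi(b'). \tag{4}$$
An *optimal profile* is a bounded nonnegative sequence $b_1,b_2,\dots$, with $b_0=0$, such that no change of finitely many terms increases the formal sum $\sum_{k\ge1}g(b_{k-1},b_k)$. The index $k$ counts time steps backward from the present. Set
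$$\theta(\rho)=b_1/\sigma,$$
taking the smallest $b_1$ if there are several optimal profiles.

**Theorem 1.** *An optimal profile exists for every $\rho\in(0,1-\sigma)$. The function $\theta$ is nondecreasing, and it is continuous exactly where the profile is unique. At every such $\rho$, the proportion of recorded nodes that are learnable converges in probability to $\theta(\rho)$. Moreover, any fixed number $r$ of prescribed targets are all learnable with probability tending to $\theta(\rho)^r$.*

The limit depends neither on the law of the weights nor on the self-dynamics of the nodes. Write
$$\kappa=c(1-\sigma),\qquad \kappa'=c(\sigma+\rho),\qquad P_k=cb_k,\qquad Q_k=\ln\frac{\omega(b_{k-1})}{b_k}.$$
The stationarity conditions for a profile are
$$Q_k=e^{-P_k}\big(\kappa-c\rho e^{-Q_{k+1}}\big),\qquad P_k=e^{-Q_k}\big(\kappa'-c\rho e^{-P_{k-1}}\big), \tag{5}$$
and $\theta=e^{-Q_1}$. The boundary condition $P_0=0$ expresses causality, since no future measurement is available.

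**The recording threshold.** From now on let $\sigma<1/2$, and put $\rho_c=1-2\sigma$. At this value $\eta=\sigma$.

**Theorem 2.** *(a) For every $c>0$,*
$$\theta(\rho)<\frac1{c\sigma}\quad(\rho\le\rho_c),\qquad\quad \theta(\rho)\ge\exp\!\big(-\kappa e^{-c(\rho-\rho_c)}\big)\quad(\rho>\rho_c). \tag{6}$$
*(b) Fix $\delta>0$. With probability tending to one, every partition with $|H|\ge|S|+\delta n$ has at most $2n/(c\delta)$ learnable targets, even if the partition is chosen with full knowledge of $A$.*

At large mean degree, each permanent sensor therefore allows one other node to go unrecorded. For example, let $\sigma=0.2$ and $c=100$. Then $\theta(0.6)<0.05$, whereas $\theta(0.7)>0.996$.

**A critical degree and an infinite staircase.** Let $c_*=\kappa_*/(1-\sigma)$, where $\kappa_*>1$ solves
$$\kappa_*\ln\kappa_*-\kappa_*+1=\frac{\sigma}{1-\sigma}. \tag{7}$$

**Theorem 3.** *(a) For every $c>0$, the function $\theta$ is real analytic on $(0,\rho_c)$.*

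*(b) If $c<c_*$, it is also analytic in a neighborhood of $\rho_c$.*

*(c) If $c>c_*$, it is continuous but not analytic at $\rho_c$.*

*(d) If $c>c_*$ and $c\sigma\ge e\ln\kappa$, it has infinitely many jumps in every interval $(\rho_c,\rho_c+\varepsilon)$. The same holds for all other $c>c_*$, except possibly for a set with no accumulation point in $(c_*,\infty)$.*

Thus, for every $c>c_*$, the first singularity lies exactly at $1-2\sigma$. For $\sigma=0.2$ we have $c_*\approx2.23$, and the explicit condition in (d) holds for all $c\ge51$. At each jump, an arbitrarily small increase of $\rho$ makes a fixed positive proportion of the targets learnable.

The proof shows where the jumps come from. For $c>c_*$ and $\rho=\rho_c$, the function $g(b,b)$ has two maximizers $b^-<b^+$, and the causal boundary condition selects $b^-$. Just above $\rho_c$, the profile stays near $b^-$ for many steps and crosses to the vicinity of $b^+$ only in the distant past. This crossing approaches the present as more nodes are recorded. Under the conditions of (d), the discreteness of time prevents it from moving continuously.

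## Discussion

We have computed what a partial offline record achieves in a sparse random network. The threshold is set by a balance between hidden nodes and sensors, while the mean degree controls the nature of the transition. Stability costs nothing in the limit, because almost every target satisfying (i) also satisfies (ii). The staircase resembles the layering transitions of an interface near a wall [18], with the present time in the role of the wall.

Our results concern exact asymptotic estimation, and they do not bound observer order or sensitivity to noise. The simulations of ref. [4] use two-state nodes and accept an error of 8%, so we do not claim to predict their numerical thresholds. The alternative design in ref. [4], which recovers latent states from longer input-output records, is not subject to our threshold.

We have not shown that the exceptional set in Theorem 3(d) is empty. Nor have we determined the behavior at $\rho_c$ for $c=c_*$, or excluded jumps well above $\rho_c$ for $c<c_*$. Undirected and scale-free networks also remain open.

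## Methods

**Proof of Proposition 1.** By the rank assumption, (2) holds if and only if it holds identically in $(x,u)$. Terms in $u$ and $x_S$ can be absorbed into $\Sigma_u$ and $\Sigma_y$. What remains is
$$L[A_{RR}\ \ A_{RH}]=N[L\ \ 0]+G[A_{SR}\ \ A_{SH}].$$
Such a $G$ exists exactly when $L\xi'=NL\xi$ for every silent step $\xi\to\xi'$. This proves necessity.

Conversely, let $\mathcal T$ be the subspace of endpoints of silent trajectories from rest. Every successor of a point of $\mathcal T$ lies in $\mathcal T$, and every point of $\mathcal T$ has a predecessor in $\mathcal T$. The first fact shows that silent steps induce a linear map from a subspace $\mathcal D$ of $\mathbb R^R/\mathcal T$ into $\mathbb R^R/\mathcal T$. The second shows, by correcting predecessors backward, that every finite orbit of this map lifts to a silent trajectory. The spaces of initial points of silent trajectories of length $k$ decrease with $k$ and stabilize. Hence infinite orbits also lift.

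The linear extensions of the induced map are $N_0+KM$, where $N_0$ is one extension, $\ker M=\mathcal D$, and $K$ is arbitrary. The unobservable subspace $\mathcal O$ of $(N_0,M)$ consists of the points with infinite orbits. Choose $K$ so that $N_0+KM$ is Schur stable modulo $\mathcal O$. Its spectral subspace $\mathcal O_u$ for eigenvalues of modulus at least one then lies in $\mathcal O$.

By (i), $\xi_v$ is well defined modulo $\mathcal T$. By (ii), it vanishes on $\mathcal O_u$. Take for $L$ the projection onto $(\mathbb R^R/\mathcal T)/\mathcal O_u$, with $\xi_v$ as its first coordinate, and for $N$ the map induced by $N_0+KM$. ∎

**Reduction to the graph.** The pairs $(\xi(t),h(t))$ that occur in steps of silent trajectories from rest form a subspace, since such trajectories can be delayed. Call its support $\mathcal U\subseteq R\cup H$ the *blind set*. For $K\subseteq R$, let $\mathcal U_K$ be the blind set of the network with $K$ deleted.

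**Lemma 1.** *Almost surely, $\mathcal U$ is determined by the graph and the partition, independently of the diagonal. Almost surely, all nodes of $K$ satisfy (i) if and only if no edge leads from $\mathcal U_K$ to $K$.*

*Proof.* We use the generic structure at infinity, as in ref. [10]. The inputs of silent trajectories from rest form the kernels of the block Toeplitz matrices of $A_{SH}+A_{SR}(zI-A_{RR})^{-1}A_{RH}$. A node lies outside $\mathcal U$ exactly when appending its coordinate as an output changes none of their ranks. By the Smith form at infinity, these ranks are determined by the degrees of the minors of the transfer matrix.

Each such minor is a minor of
$$\Pi(z)=\begin{bmatrix}A_{RR}-zI&A_{RH}\\A_{SR}&A_{SH}\end{bmatrix},$$
possibly with the appended row, divided by $\det(A_{RR}-zI)$. In the permutation expansion of the numerator, distinct nonzero terms have distinct monomials in the edge weights. Its degree is therefore almost surely the largest number of factors $a_{ii}-z$ in a term. This number depends only on the graph.

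For the second claim, consider the first time at which $\xi_K\ne0$. Until then, the trajectory is a silent trajectory of the network without $K$. So $K$ satisfies (i) exactly when the rows of $A$ indexed by $K$ annihilate the subspace whose support is $\mathcal U_K$. That subspace does not involve the weights in these rows, and the claim follows. ∎

Consequently, for $|K|=r$,
$$\mathbb P\big(\text{all nodes of }K\text{ satisfy (i)}\big)=\mathbb E\,(1-c/n)^{r|\mathcal U_K|}. \tag{8}$$

**Stationary profiles.** Let $f(b)=g(b,b)$. It is analytic for $b>0$, has infinite slope at $0$, and tends to $-\infty$. It therefore has finitely many maximizers, all positive. Denote the smallest by $b_*$. The derivative $\partial_\rho f=b\chi(b)/\omega(b)$ has positive derivative in $b$, so
$$\text{every maximizer at }\rho\text{ is smaller than every maximizer at }\rho'>\rho. \tag{9}$$

For $b>0$ put
$$P=cb,\quad Q=\ln\frac{\omega(b)}b,\quad \alpha=\kappa e^{-P},\quad \gamma=\kappa'e^{-Q},\quad \lambda=c\rho e^{-P-Q}=\frac{b\,\omega'(b)}{\omega(b)}.$$
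Concavity of $\omega$ gives $0<\lambda<1$. Also $\gamma=P+\lambda$ and $f'=Q+\lambda-\alpha$. The function $\alpha$ decreases strictly in $b$ and does not depend on $\rho$. The function $\gamma=\kappa'b/\omega(b)$ increases strictly in both $b$ and $\rho$.

At a critical point, $Q+\lambda=\alpha>\lambda e^Q\ge\lambda(1+Q)$. Thus $Q>0$, and so $b<1$. Direct calculation at a critical point gives
$$bf''=PQ-(1-\lambda)^2,\qquad cf=PQ+\alpha+\gamma-\lambda-\kappa,\qquad \phi(\alpha)-\phi(\gamma)=-\ln\frac{\kappa}{\kappa'}, \tag{10}$$
where $\phi(x)=x-\ln x$. The function $\phi$ decreases on $(0,1)$, increases on $(1,\infty)$, and satisfies $\phi(x)>\phi(1/x)$ for $x>1$. Hence
$$\alpha>\gamma\ \text{ and }\ \phi(\alpha)\le\phi(\gamma)\quad\Longrightarrow\quad\alpha\gamma<1. \tag{11}$$
At a critical point, $\alpha\gamma<1$ implies $f''<0$, because $\sqrt{PQ}+\lambda\le\sqrt{(Q+\lambda)(P+\lambda)}$.

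**Lemma 2.** *If $\rho<\rho_c$, or if $\rho=\rho_c$ and $c<c_*$, then $b_*$ is the only maximizer of $f$. If $\rho=\rho_c$ and $c>c_*$, then $f$ has exactly three critical points $b^-<b^0<b^+$. They are nondegenerate, and the maximizers $b^\pm$ are exchanged by $P\leftrightarrow Q$. In all these cases, $\alpha\ge\gamma$ and $\alpha\gamma<1$ at $b_*$.*

*Proof.* For $\rho\le\rho_c$ we have $\kappa'\le\kappa$. By (10) and (11), every critical point in the interval $\{b:\alpha>\gamma\}$ has $\alpha\gamma<1$ and is a strict local maximum. So this interval contains at most one critical point.

Let $\rho=\rho_c$, so that $\kappa'=\kappa$. Critical points correspond to constant positive solutions of (5). The exchange $P\leftrightarrow Q$ permutes them and, by (10), preserves $f$. Hence $P\le Q$, or equivalently $\alpha\ge\gamma$, at $b_*$.

The unique point $b^0$ with $\alpha=\gamma$ has $P=Q$ and is critical. By (10), $f''(b^0)$ has the sign of $\alpha(b^0)-1$. This sign is negative if $\kappa\le1$. Otherwise it is the sign of $\gamma-1$ at $cb=\ln\kappa$, which is the sign of $\kappa\ln\kappa-\kappa+1-\sigma/(1-\sigma)$. In both cases it is the sign of $c-c_*$.

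If $c<c_*$, there is no critical point to the left of $b^0$, since two strict local maxima cannot be consecutive critical points. If $c>c_*$, there is exactly one. Reflection determines the critical points to the right.

Finally, let $\rho<\rho_c$. By (9) and the monotonicity of $\alpha$ and $\gamma$, every maximizer lies in $\{\alpha>\gamma\}$. ∎

**Optimal profiles.** We use exchange arguments familiar from Frenkel–Kontorova chains [19].

**Lemma 3.** *Every optimal profile satisfies (5), is nondecreasing, has $0<b_k<b_*$ for $k\ge1$, and tends to $b_*$. If $b$ and $b'$ are optimal at $\rho<\rho'$, then $b_k\le b_k'$ for all $k$.*

*Proof.* The sum has infinite slope at $b_k=0$, so $b_k>0$, and differentiation gives (5). Put $\ell=\ln\omega$ and
$$V=\max f-f,\qquad \Lambda(b)=\int_0^bs\,\ell'(s)\,ds,\qquad \Delta(b,b')=\int_{b'}^b(s-b')\,\ell'(s)\,ds.$$
Then
$$g(b,b')=\max f+\Lambda(b)-\Lambda(b')-V(b')-\Delta(b,b').$$
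On bounded sets, $\Delta(b,b')$ is at least a positive multiple of $(b-b')^2$. Define the energy
$$E=\sum_{k\ge1}\big[V(b_k)+\Delta(b_{k-1},b_k)\big].$$
Replacing $b_1,\dots,b_T$ by $b_*$ bounds the partial sums of $E$ uniformly in $T$. So $E<\infty$, and the profile converges to a maximizer of $f$. Splicing at a distant index shows that it minimizes $E$ among all sequences with the same limit and with $b_0=0$.

Inserting a term $s$ between consecutive terms $b,b'$ changes $E$ by
$$V(s)-(b'-s)\big(\ell(s)-\ell(b)\big). \tag{12}$$
Suppose that $b_{k-1}<b_*\le b_k$, and insert $b_*$ there. If $b_k>b_*$, the energy decreases, which is impossible. If $b_k=b_*$, the new sequence is also optimal. Its stationarity condition at the inserted term, together with $f'(b_*)=0$, then gives $\ell(b_{k-1})=\ell(b_*)$, again a contradiction. So $b_k<b_*$ for all $k$, and the limit is $b_*$.

If the profile ever decreased, it would contain a block of equal terms $s$ with both neighbors larger. Move this block to just before the first term that is at least $s$. By (12), this lowers $E$. The profile is therefore nondecreasing.

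For the comparison, (9) gives $b_k<b'_k$ for large $k$. Thus $b\wedge b'$ and $b\vee b'$ are finite modifications of $b$ and $b'$, respectively. Since $g$ has positive mixed derivative and $b$ is optimal, replacing $b'$ by $b\vee b'$ does not decrease the sum at $\rho$. The sum at $\rho'$ exceeds the sum at $\rho$ by
$$\sum_kb_k\ln\frac{\sigma+\rho'\chi(b_{k-1})}{\sigma+\rho\chi(b_{k-1})},$$
which increases strictly in each term. Optimality of $b'$ therefore forces $b\vee b'=b'$. ∎

Optimal profiles lie in $[0,1]^{\mathbb N}$, and their termwise limits are optimal, also when $\rho$ varies. By (5), $b_1$ determines the profile. Together with Lemma 3, these facts show that $\theta$ is nondecreasing and jumps exactly where the profile is not unique. Existence is proved next.

**Counting silent trajectories.** Let $\mathcal V$ be a vector space of dimension $O(n)$ with $O(n)$ distinguished linear functionals, called coordinates. Impose a Poisson number, of mean $\beta n$, of independent equations. Each equation contains each coordinate with probability $c/n$, with an independent Gaussian coefficient. In addition, *pin* each coordinate to zero independently with probability $1-e^{-s}$. Let $d(\beta,s)$ be the expected dimension of the resulting space, divided by $n$.

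**Lemma 4.** *For fixed $\beta>0$, uniformly in $\mathcal V$,*
$$d(\beta,0)=\max_{0\le b\le\beta}\Big\{b\ln\frac{e\beta}b-\beta+d(0,cb)\Big\}+o(1).$$

*Proof.* We combine pinning, as used for random matrices in ref. [16], with the adaptive interpolation of Barbier and Macris [20]. Let $nq$ be the number of coordinates that do not vanish identically on the resulting space, and let $\bar q=\mathbb Eq$. A further equation or pin lowers the dimension exactly when it involves such a coordinate. Hence
$$\partial_sd=-\bar q,\qquad \partial_\beta d=-\mathbb E\chi(q)+O(1/n).$$
Along a path $(\beta-\tau,s(\tau))$ with $s(0)=\varepsilon$ and $s'=p(\tau)\in[0,c]$, this gives
$$d(0,s(\beta))-d(\beta,\varepsilon)=\int_0^\beta\mathbb E[\chi(q)-pq]\,d\tau+o(1). \tag{13}$$
The integrand is at most
$$\chi^*(p):=\sup_{q\ge0}[\chi(q)-pq]=1-\frac pc\ln\frac{ec}p.$$
Taking $\varepsilon=0$ and $p=cb/\beta$ proves the lower bound.

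For the upper bound, we first control the fluctuations of $q$. Let $nZ$ be the loss of dimension when $s$ is increased to $s+\delta$. Its conditional mean, given the configuration at $s$, is at most $n\delta q$. Its mean is at least $n\delta\,\bar q(s+\delta)$. Each equation or pin changes the dimension by at most one, so the Efron–Stein inequality gives $\mathbb E|Z-\mathbb EZ|=O(n^{-1/2})$. Therefore
$$\mathbb E|q-\bar q|=2\,\mathbb E(\bar q-q)_+\le2\big[\bar q(s)-\bar q(s+\delta)\big]+O(n^{-1/2}/\delta).$$
With $\delta=n^{-1/4}$, the integral of this bound over a bounded range of $s$ is $O(n^{-1/4})$.

Now let the path solve $s'=\chi'(\bar q(\beta-\tau,s))$. The integrand in (13) is then at least $\chi^*(p)-c\,\mathbb E|q-\bar q|$. The right side of the differential equation is nondecreasing in $s$, so $\partial s(\tau)/\partial\varepsilon\ge1$. Averaging over $\varepsilon\in[0,n^{-1/8}]$ thus yields a path with total error $O(n^{-1/8})$. By convexity of $\chi^*$,
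$$d(\beta,0)\le d(0,\beta\bar p)-\beta\chi^*(\bar p)+o(1),$$
where $\bar p$ is the average of $p$ along this path. Take $b=\beta\bar p/c$. ∎

By Lemma 1, we may study $\mathcal U$ with zero diagonal and independent Gaussian weights. Consider silent trajectories with $T$ steps, where $\xi(0)$ is either zero (*rest*) or arbitrary (*free*). Add or remove sensor equations in the last step only, so that this step has $\beta n+o(n)$ of them.

**Lemma 5.** *Fix $T$ and any $\sigma,\rho,\eta>0$, whose sum need not be one. The dimension of this space of trajectories, divided by $n$, converges in probability to a convex function $D_T(\beta)$. For $\beta>0$,*
$$D_T(\beta)=\max_{b\ge0}\Big\{b\ln\frac{e\beta}b-\beta+\eta e^{-cb}+D_{T-1}(\omega(b))\Big\}. \tag{14}$$
*Here $D_0=0$ in the rest case and $D_0(\beta)=\sigma+\rho-\beta$ in the free case. Every maximizer has $b\le\beta$.*

*Proof.* Suppose first that the graph and weights are resampled at every step. Apply Lemma 4 to the space of trajectories before the last sensor equations are imposed, with coordinates $\xi(T-1)$ and $h(T-1)$. Pinning leaves a density $\eta e^{-s}$ of free hidden coordinates. For $T>1$, pinning a recorded coordinate adds one sensor-type equation to the preceding step. For $T=1$, it acts directly on $\xi(0)$. By induction,
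$$d(0,s)\to\eta e^{-s}+D_{T-1}\big(\sigma+\rho(1-e^{-s})\big)$$
in probability. The convergence is locally uniform because $d$ is Lipschitz. This gives (14), whose objective decreases for $b>\beta$. Convexity holds because adding equations can only decrease $q$.

We now compare this model with the true one. In either model, form the bipartite graph of unknowns and equations in (3). A bounded neighborhood of a typical node of the network is a tree. Walks in the bipartite graph that project into this tree reach each node at only one time index. So both bipartite graphs converge locally to the same multitype Poisson tree. In both models, the rank of the equations is at most the matching number. It is almost surely at least the rank of the $0$–$1$ biadjacency matrix, which is obtained by setting all weights to $-1$.

It remains to see that these two bounds, when normalized, have a common limit that depends only on the tree. We recall the argument (compare refs. [14,21]). Deleting the edges at vertices of degree above $M$ changes both bounds by an arbitrarily small multiple of $n$ if $M$ is large. So assume that degrees are at most $M$.

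The characteristic polynomial and the matching polynomial of the graph have real roots in $[-M,M]$ [22]. Their numbers of nonzero roots are twice the biadjacency rank and twice the matching number. Their power sums count closed walks and closed tree-like walks, respectively [23]. The two root distributions therefore have the same weak limit.

Both polynomials are monic with integer coefficients, so the product of their nonzero roots has modulus at least one. The proportion of roots with modulus in $(0,\varepsilon)$ is then at most $\ln M/\ln(1/\varepsilon)$, as in Lück's argument [24]. Hence both proportions of zero roots converge to the atom of the limit at zero. ∎

Unroll (14) at $\beta=\sigma$, with $\sigma+\rho+\eta=1$. Up to a constant, the objective is $\sum_{k=1}^Tg(b_{k-1},b_k)$, with the additional term $\rho\chi(b_T)$ in the rest case. Its maximizers lie in $[0,1]^T$. Every termwise limit of maximizers as $T\to\infty$ is an optimal profile, which proves existence.

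If $b_1$ is a maximizer in (14), then
$$D_T(\beta')\ge D_T(\beta)+b_1\ln(\beta'/\beta)-(\beta'-\beta)\qquad\text{for all }\beta'>0.$$
By convexity,
$$-(1-b_1/\beta)\ \text{ is a subgradient of }D_T\text{ at }\beta. \tag{15}$$

**Proof of Theorem 1: causality.** Fix $\rho$ with a unique optimal profile. Let $\mathcal U_T^{\rm rest}$ and $\mathcal U_T^{\rm free}$ be the supports of $(\xi(T-1),h(T-1))$ in the two cases. Delaying or truncating trajectories gives
$$\mathcal U_T^{\rm rest}\subseteq\mathcal U\subseteq\mathcal U_T^{\rm free}.$$
At $\beta=\sigma$, let $\theta_T^{\rm rest}$ be the largest maximizing value of $b_1/\sigma$ in the rest case, and $\theta_T^{\rm free}$ the smallest in the free case. Both tend to $\theta$ as $T\to\infty$.

In the rest case, add $\delta n$ equations to the last step. Only those that involve $\mathcal U$ can lower the dimension. Thus
$$\delta\,\chi(|\mathcal U|/n)\ge D_T(\sigma)-D_T(\sigma+\delta)-o_{\mathbb P}(1).$$
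Apply (15) at $\sigma+\delta$ and let $\delta\to0$. Limits of maximizers are maximizers, so
$$e^{-c|\mathcal U|/n}\le\theta_T^{\rm rest}+o_{\mathbb P}(1). \tag{16}$$

In the free case, discard all equations of $\delta n$ sensors, and then restore their last-step equations one at a time. Each restored equation is independent of those already present. Throughout, the last-step support contains $\mathcal U$. Therefore
$$\delta\,\mathbb E\chi(|\mathcal U|/n)\le\tilde D_T(\sigma-\delta)-\tilde D_T(\sigma)+o(1),$$
where $\tilde D_T$ has parameters $(\sigma-\delta,\rho,\eta)$. Apply (15) at $\sigma-\delta$ and let $\delta\to0$ to obtain
$$\liminf_{n\to\infty}\mathbb E\,e^{-c|\mathcal U|/n}\ge\theta_T^{\rm free}. \tag{17}$$
This bound holds for all positive $\sigma,\rho,\eta$, and its right side is lower semicontinuous in them.

Letting $T\to\infty$ in (16) and (17) gives $e^{-c|\mathcal U|/n}\to\theta$ in probability. The same holds for $\mathcal U_K$ when $|K|$ is fixed. By (8), any $r$ prescribed targets satisfy (i) with probability tending to $\theta^r$. The cases $r=1,2$ show that the proportion of targets satisfying (i) tends to $\theta$ in probability.

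**Proof of Theorem 1: stability.** It remains to show that, with probability tending to zero, a target $v$ satisfies (i) but not (ii).

We use the Dulmage–Mendelsohn decomposition [25] of the bipartite graph of $\Pi(z)$. It splits the columns into $\mathcal C_-,\mathcal C_0,\mathcal C_+$ and the rows into $\mathcal R_-,\mathcal R_0,\mathcal R_+$, with the following properties.

- $\mathcal C_-$ consists of the columns missed by some maximum matching.
- Rows of $\mathcal R_+$ meet only $\mathcal C_+$, and every nonempty $J\subseteq\mathcal C_+$ meets more than $|J|$ of them.
- Rows of $\mathcal R_0$ avoid $\mathcal C_-$, and every maximum matching matches them perfectly to $\mathcal C_0$.
- $\mathcal R_-\cup\mathcal R_0\cup\mathcal C_+$ is a minimum vertex cover.

By the expansion in Lemma 1, ranks of submatrices of $\Pi$ over $\mathbb R(z)$ almost surely equal their matching numbers. If $v\in\mathcal C_-$, then $\Pi$ has a polynomial kernel vector with nonzero entry $v$. Its coefficients, in decreasing order of degree, form a silent trajectory from rest. So (i) fails on $\mathcal C_-$.

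Next, the block $(\mathcal R_+,\mathcal C_+)$ almost surely has full column rank for every complex $z\notin\{a_{ii}\}$. To see this, consider a kernel vector with support $J$. Every row meeting $J$ must contain an edge weight there. These rows impose at least $|J|+1$ independent affine conditions on the weights. The number $z$ and the direction of the vector provide only $|J|$ parameters. The exceptional weights therefore lie in a proper algebraic set.

By the Smith form, there is then a polynomial in the time shift, with roots among the $a_{ii}$, that annihilates the $\mathcal C_+$ coordinates of every infinite silent trajectory. Since $|a_{ii}|<1$, condition (ii) holds on $\mathcal C_+$.

For $v\in\mathcal C_0$, fix a maximum matching. Let $C(v)$ be the set of columns reached from $v$ by repeatedly passing from a column to its matched row, and from there to any column of $\mathcal C_0$ in that row. Suppose that $|C(v)|\le M$ and that the network is a tree within distance $M+1$ of $v$. Then the square block on $C(v)$ and its matched rows has a unique perfect matching. Up to sign, its determinant is a product of weights and factors $a_{ii}-z$. Adjoining these rows and columns to $(\mathcal R_+,\mathcal C_+)$ proves (ii) as before. For fixed $M$, the tree condition holds with probability tending to one.

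Finally, let $\pi_M$ be the upper limit of the probability that $v$ satisfies (i), lies in $\mathcal C_0$, and has $|C(v)|>M$. Add $\delta n$ new hidden nodes with independent random edges. On this event, with conditional probability at least $1-\exp(-ce^{-c}\delta M)-o(1)$, some new column has exactly one entry, lying in a row matched to $C(v)$.

Adding that column alone preserves the minimum vertex cover. Switching along an alternating path then gives a maximum matching that misses $v$. Hence (i) fails, and it still fails when the other new nodes are added. By (8) and (17),
$$\pi_M\big(1-\exp(-ce^{-c}\delta M)\big)\le\theta-\theta_T^{\rm free}(\sigma,\rho,\eta+\delta).$$
Let $M\to\infty$, then $\delta\to0$, and then $T\to\infty$. We obtain $\pi_M\to0$. All estimates are uniform in $v$, which completes the proof. ∎

**Proof of Theorem 2.** For $\rho\le\rho_c$, Lemma 2 and its proof give $\gamma\le1$ at $b_*$. Thus $cb_1<cb_*<\gamma\le1$, which is the first bound in (6).

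For the second bound, use the rest case. There $D_T(0)=\eta+D_{T-1}(\sigma)$. Also $D_T(\sigma)\ge D_{T-1}(\sigma)$, because trajectories can be delayed. By (15),
$$\sigma-b_1\le D_T(0)-D_T(\sigma)\le\eta.$$
Wherever the optimal profile is unique, it follows that $b_1\ge\sigma-\eta=\rho-\rho_c$. Then (5) gives $Q_1\le\kappa e^{-c(\rho-\rho_c)}$. Monotonicity extends the bound to all $\rho>\rho_c$.

For (b), the support of $\ker A_{SH}$ contains at least $\delta n$ nodes. Almost surely, and simultaneously for all partitions, every recorded out-neighbor of this support violates (i) in one step. So if (b) fails, there are disjoint sets of sizes at least $\delta n$ and $2n/(c\delta)$ with no edge from the first to the second. This has probability at most $3^ne^{-2n}\to0$. ∎

**Proof of Theorem 3(a–c).** Write $w_k=(P_k,Q_k)$. Equation (5) says that $w_{k-1}=\Theta(w_k)$, where $\Theta(P,Q)=(\tilde P,\tilde Q)$ is given by
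$$c\rho e^{-\tilde P}=\kappa'-Pe^Q,\qquad \tilde Q=e^{-\tilde P}\big(\kappa-c\rho e^{-Q}\big).$$
We use this relation to define $Q_0$ as well. Regard $\alpha=\kappa e^{-P}$, $\gamma=\kappa'e^{-Q}$ and $\lambda=\alpha-Q$ as functions on the plane. At fixed points they agree with the earlier notation. The map $\Theta$ is a local analytic diffeomorphism wherever $\gamma>P$, and
$$\lambda\circ\Theta=\gamma-P=c\rho e^{-\tilde P-Q},\qquad d(\lambda\circ\Theta)=\gamma\,d\lambda-(1-\alpha\gamma)\,dP, \tag{18}$$
$$\phi(\alpha)-\phi(\gamma)=\lambda-\lambda\circ\Theta-\ln(\kappa/\kappa'). \tag{19}$$

Assume one of the cases of Lemma 2, and let $w_*$ be the fixed point corresponding to $b_*$. Linearizing (5) gives eigenvalues $\mu$ and $1/\mu$ with
$$\mu+1/\mu=(1+\lambda^2-PQ)/\lambda>2.$$
Take $\mu>1$. Its eigenvector satisfies $(1-\lambda/\mu)\,dQ=-Q\,dP$. By (18), it also satisfies $(\mu-\gamma)\,d\lambda=-(1-\alpha\gamma)\,dP$. So it can be oriented with $dP<0$, $dQ>0$ and $d\lambda>0$.

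By the analytic unstable manifold theorem [26], the local unstable manifold has a parametrization $w(\zeta)$ with $w(0)=w_*$ and $\Theta(w(\zeta))=w(\mu\zeta)$. It is analytic in $\zeta$ and in the parameters. We claim that, with the above orientation, it extends to all $\zeta\ge0$ with
$$P'<0,\qquad Q'>0,\qquad\lambda'>0. \tag{20}$$

Suppose that this holds on $[0,\zeta_1)$, and consider $\zeta=\zeta_1/\mu$. By continuity, $\gamma-P\ge\lambda>0$ there, so $w$ extends beyond $\zeta_1$. Moreover, $\alpha>\gamma$ at $\zeta$, since $\alpha$ has increased and $\gamma$ has decreased. Equations (19) and (11) give $\alpha\gamma<1$. By (18), $\lambda\circ\Theta$ has positive derivative at $\zeta$, and hence $\tilde P$ has negative derivative. The formula for $\tilde Q$ shows that it has positive derivative. So (20) holds beyond $\zeta_1$, which proves the claim.

By Lemma 3, an optimal profile has $w_k\to w_*$ and $P_k<cb_*$. Hence $w_k=w(\zeta_0\mu^{-k})$ for some $\zeta_0>0$ with $P(\zeta_0)=0$. By (20), this zero is unique and simple. The profile is therefore unique. By the implicit function theorem, it continues analytically in $\rho$ as a solution of (5) that converges to the continued fixed point. This proves (a), and continuity at $\rho_c$ for $c\ne c_*$.

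If $c<c_*$, the continued fixed point remains the only maximizer of $f$ for $\rho$ near $\rho_c$. Optimal profiles converge termwise as $\rho\to\rho_c$. Since they are nondecreasing and bounded by $b_*(\rho)$, their tails lie uniformly close to $w_*$. These tails thus lie on the local unstable manifold, and the profiles coincide with the continued solution. This proves (b).

If $c>c_*$ and $\theta$ were analytic at $\rho_c$, it would agree with the continued solution on both sides. Since $b_1$ determines the profile, an optimal profile just above $\rho_c$ would converge to a point near $b^-$. But its limit exceeds $b^+$, by (9). This proves (c). ∎

**Proof of Theorem 3(d).** Let $c>c_*$, and suppose that $\theta$ is continuous on some interval $[\rho_c,\rho_1]$ with $\rho_1>\rho_c$. Then every $b_k$ and every $Q_k$ is continuous in $\rho$ there. It suffices to rule this out.

First assume $c\sigma\ge e\ln\kappa$. Every positive solution of (5) satisfies
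$$P_k\ge c\sigma e^{-Q_k},\qquad Q_k<\kappa e^{-P_k}. \tag{21}$$
If $Q_k=1$, these inequalities give $P_k\ge\ln\kappa$ and then $Q_k<1$. So $Q_k$ never equals one.

At $b^-$ we have $\alpha>1>\gamma$, because $\alpha>\gamma$ and $\phi(\alpha)=\phi(\gamma)$. Hence $P<\ln\kappa$ there, and (21) gives $Q>1$. Also $P<\gamma<1$ at $b^-$, so by reflection $Q<1$ at $b^+$.

By (9), $b_*(\rho)\to b^+$ as $\rho\downarrow\rho_c$. Shrink $\rho_1$ toward $\rho_c$ and then take $k$ large. We obtain $Q_k(\rho_c)>1>Q_k(\rho_1)$, which contradicts continuity.

For general $c>c_*$, consider (5) at $\rho=\rho_c$ with $k\in\mathbb Z$. Call $c$ *exceptional* if every $b\in(b^-,b^0)$ lies on a nondecreasing solution with values in $[b^-,b^+]$. By compactness, the exceptional values form a closed subset of $(c_*,\infty)$.

Continuity on $[\rho_c,\rho_1]$ makes $c$ exceptional. Indeed, fix such a $b$. For each $\rho_2\in(\rho_c,\rho_1]$ and all large $k$, we have $b_k(\rho_c)<b<b_k(\rho_2)$. So $b_k(\rho)=b$ for some intermediate $\rho$. Let $\rho_2\downarrow\rho_c$ and $k\to\infty$, recenter the profiles at $k$, and pass to a termwise limit. By Lemma 3 and continuity at $\rho_c$, this limit is nondecreasing with values in $[b^-,b^+]$.

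We next describe these solutions. The stationarity condition at $k$ is strictly increasing in $b_{k-1}$ and in $b_{k+1}$. A nondecreasing solution with two equal consecutive terms is therefore constant. So our solutions increase strictly, from $b^-$ to either $b^0$ or $b^+$.

The limit $b^0$ is impossible. With $e_k=b^0-b_k>0$, linearization would give
$$(1+o(1))\,e_{k-1}+(1+o(1))\,e_{k+1}=\Big(2-\frac{f''(b^0)}{\ell'(b^0)}+o(1)\Big)e_k.$$
Since $f''(b^0)>0$, the sequence $e_k$ would be eventually concave as well as strictly decreasing. It would then become negative.

Let $w^\pm$ be the fixed points corresponding to $b^\pm$. They are hyperbolic with positive eigenvalues, and their local invariant manifolds are graphs over $P$. Let $\Gamma$ be the branch of the unstable manifold of $\Theta^{-1}$ that leaves $w^-$ toward larger $P$. By the preceding description and the connectedness of $\Gamma$, the value $c$ is exceptional exactly when every orbit on $\Gamma$ increases strictly in $P$ and converges to $w^+$.

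Suppose that exceptional values accumulate at some $c_0>c_*$, which is then itself exceptional. Take a compact arc of $\Gamma$ near $w^-$ that meets every orbit on $\Gamma$. For all $c$ near $c_0$, a fixed number of steps maps this arc into a small neighborhood of $w^+$. The signed vertical distance of its image from the local stable manifold of $\Theta^{-1}$ at $w^+$ is analytic in $c$ and in the arc parameter.

This distance vanishes for all exceptional $c$ near $c_0$, because their increasing orbits stay near $w^+$. By the identity theorem, it vanishes for all $c$ near $c_0$. Strict increase persists over the finitely many intermediate steps, and it holds automatically on the two local branches. So all $c$ near $c_0$ are exceptional.

The set of accumulation points is thus both open and closed in $(c_*,\infty)$. But no sufficiently large $c$ is exceptional. Otherwise the connected curve $\Gamma$ would pass from $Q>1$ to $Q<1$, whereas (21) forbids $Q=1$. Hence there are no accumulation points in $(c_*,\infty)$. ∎
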